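\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Neff}{N_{\mathrm{eff}}}

\title{Near-Optimal Sign-Flip Inference in Two-Way\\
Fixed-Effect Regressions on Well-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign flips give exact inference in a two-way fixed-effect regression once the
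$n$ observations are split into disjoint supports, each identifying the
coefficient by itself. How much identifying variation such a split can retain
has been an open question. This paper answers it, up to a factor
$(\log\log n)^2$, for every treatment on every network with a spectral gap. The
network may be sparse and the treatment arbitrarily concentrated. The variation
that $C$ balanced supports can retain is the variation that survives the worst
deletion of order $C$ observations, and the supports can be found in randomized
polynomial time. The resulting confidence interval meets a lower bound for all
exact procedures, up to a factor $\log\log n$ in length and a constant factor
in the number of deletions. Its counterpart based on many cycles has Pitman
efficiency bounded away from zero when the residualized treatment has bounded
kurtosis. A loss of order $\log\log n$ in captured variation is unavoidable,
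and without a spectral gap the loss can be of order $\sqrt n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a sparse worker--firm panel, the same few moves identify the firm effects
and the treatment effect. An exact sign-flip test must divide those moves among
several subsamples, and each subsample must remove the fixed effects without
help from the others. It is not clear in advance that much information survives
the division. This paper shows that, on a well-connected network, nearly as much
survives as any exact procedure could use.

Consider the model
\begin{equation}\label{eq:model}
 Y=x\beta+D\gamma+\varepsilon ,
\end{equation}
where $x\in\R^n$ is a fixed treatment and $D$ contains two sets of fixed-effect
dummies. The errors are independent and symmetric about zero, and otherwise
unrestricted. The observations are the edges of a bipartite multigraph $G$. Write
$\tx$ for the residual of $x$ on $D$ and $V_n=\|\tx\|^2$ for the identifying
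variation.

Halkiewicz (2026), specializing the exact $t$-test of Pouliot (2026), observes
that the contrasts annihilating $D$ form the cycle space of $G$. Contrasts with
disjoint supports have independent symmetric scores, so flipping their signs
gives an exact test. In the diffuse benchmark, the efficiency of that test is
the share of $V_n$ that the contrasts capture. A single support captures
everything but supplies only one sign. He poses the resulting \emph{splitting
problem}: divide a dominant block of $G$ into balanced supports with the largest
capture. He proposes a packing heuristic, and leaves open both approximation
guarantees and the role of spectral connectivity.

The obvious constructions fail on sparse networks. If every vertex has degree
three, assigning edges at random to six supports leaves each support far below
the percolation threshold. Partition theorems of Kadison--Singer type require
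small leverage, whereas the average leverage is then about $2/3$. Single cycles
also lose too much. If the treatment sits on one edge of an expander whose girth
is of order $\log n$, a cycle through that edge captures only $O(1/\log n)$.

The main result is an approximate min--max theorem. Let $\Phi_C$ be the largest
amount of variation that each of $C$ disjoint supports can be guaranteed. Let
$V_n^{(k)}$ be the variation left after the most damaging deletion of $k$
observations. If $G$ has a spectral gap, then for every $x$ and every
$C\le\sqrt n$,
\begin{equation}\label{eq:main}
 \frac{V_n^{(KC)}}{K\Lambda_n^2}\;\le\; C\,\Phi_C\;\le\;2\,V_n^{(C/2)},
 \qquad \Lambda_n:=\max\{1,\log\log n\},
\end{equation}
where $K$ depends on the gap alone (Theorem~\ref{thm:main}). The right-hand
inequality records an evident obstruction: a few observations may carry the
variation. The left-hand inequality says that there is almost no other
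obstruction. It assumes nothing about degrees, leverage, or the concentration of
$x$.

The same obstruction binds every exact procedure, whether or not it uses a group
of sign flips. Inequality~\eqref{eq:main} therefore makes sign-flip intervals
nearly minimax (Theorem~\ref{thm:minimax}). The slowly growing factor cannot be
removed: on some cubic expanders every balanced system of $C$ supports captures
only $O(1/\log\log C)$ of the variation (Theorem~\ref{thm:lower}).

\paragraph{What is new.} Exactness of sign flips, the cycle-space description
and the capture ratio come from the papers just cited. The contributions here
are inequality~\eqref{eq:main}, its algorithm, and the example showing that it is
nearly sharp. The proof uses supports that are not cycles. Each is swept out by
two slowly branching random walks, thick enough to have bounded electrical
resistance and thin enough to miss the other supports. A potential built from
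medians of these walks shows that they pick up an arbitrary treatment.

\section{Background on supports and trimmed variation}\label{sec:background}

Orient every edge from its worker to its firm and reverse the signs of the
worker effects. Then $(D\gamma)_e=\gamma(v)-\gamma(u)$ for an edge $e$ from $u$
to $v$, and we call $\gamma$ a \emph{potential}. The \emph{flow} of a walk adds
$+1$ to an edge for each forward traversal and $-1$ for each backward traversal.
The flow of a closed walk satisfies $q'D=0$. For a set $A$ of edges put
\[
 V(A):=\min_\gamma\sum_{e\in A}(x-D\gamma)_e^2
 =\max\big\{(x'q)^2:\ q'D=0,\ \mathrm{supp}(q)\subseteq A,\ \|q\|\le1\big\}.
\]
This is the identifying variation of the subsample $A$. It is increasing in $A$
and superadditive over disjoint sets.

A \emph{contrast system} consists of unit vectors $v_c$ with $v_c'D=0$ and
disjoint supports. Its loadings are $b_c=v_c'x$ and its capture is
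$\sum_cb_c^2/V_n$, where we assume $V_n>0$. For $r\in\R^n$, let $|r|_{(t)}$ be
the $t$-th largest absolute entry, taken to be zero for $t>n$.

\begin{definition}\label{def:main}
The \emph{splitting value} and the \emph{trimmed variation} are
\[
 \Phi_C:=\max_{A_1,\dots,A_C\text{ disjoint}}\ \min_{j\le C}V(A_j),
 \qquad
 V_n^{(k)}:=\min_\gamma\sum_{t>k}|x-D\gamma|_{(t)}^2 .
\]
The \emph{optimal balanced capture} $\kappa^*(C)$ is the largest capture of a
contrast system with $\max_cb_c^2\le C^{-1}\sum_cb_c^2$, or zero if there is no
such system.
\end{definition}

Thus $V_n^{(k)}$ is the smallest value of $V(A)$ over sets $A$ that omit at most
$k$ edges. The first lemma relates the three quantities on any network.

\begin{lemma}[Merging and deleting]\label{lem:merge}
\begin{enumerate}[label=(\alph*)]
\item If disjoint sets $A_j$ satisfy $\sum_j\min\{V(A_j),\theta^2\}\ge2C\theta^2$,
they can be merged into $C$ disjoint sets that each have $V\ge\theta^2$.
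\item $2C\Phi_{2C}\le\kappa^*(C)V_n$ and $\kappa^*(2C)V_n\le2C\Phi_C$.
\item $C\Phi_C\le2V_n^{(C/2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Add sets to a group until their capped values total at least $\theta^2$, and
then start a new group. Each group uses less than $2\theta^2$ of the total.

(b) Suppose $\Phi_{2C}>0$ and merge $2C$ optimal supports in pairs. Each union
has $V\ge2\Phi_{2C}$ and a cycle space of dimension at least two. It therefore
carries a unit contrast with $b_c^2=2\Phi_{2C}$ exactly. For the second
inequality, apply (a) with $\theta^2=\sum_cb_c^2/(2C)$.

(c) A set of at most $C/2$ edges misses at least $C/2$ of the supports. Now use
superadditivity.
\end{proof}

Connectivity is measured spectrally, as in Jochmans and Weidner (2019). Let $P$
be the lazy random walk on $G$. It stays put with probability $1/2$ and otherwise
crosses a uniformly chosen incident edge. Its stationary law is
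$\pi(v)=\deg(v)/2n$.

\begin{assumption}[Spectral gap]\label{ass:gap}
The graph $G$ is connected, and the second largest eigenvalue of $P$ is at most
$1-\lambda$ for some $\lambda>0$.
\end{assumption}

Throughout, $K$ denotes a finite constant that depends only on $\lambda$ and may
change from line to line. Write $\vol(U)=\sum_{v\in U}\deg(v)$. Testing the
Rayleigh quotient on an indicator shows that
\begin{equation}\label{eq:expansion}
 \#\{\text{edges leaving }U\}\ge\lambda\,\vol(U)
 \qquad\text{whenever }\vol(U)\le n .
\end{equation}
In an application, $G$ can be the dominant block of the observed network or any
well-connected part of it.

\section{The capture--granularity trade-off}\label{sec:main}

\begin{theorem}[Splitting theorem]\label{thm:main}
Let Assumption~\ref{ass:gap} hold. For every $x\in\R^n$ and every integer
$1\le C\le\sqrt n$,
\[
 \frac{V_n^{(KC)}}{K\Lambda_n^2}\;\le\;C\,\Phi_C\;\le\;2\,V_n^{(C/2)} .
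\]
A randomized algorithm, using only $(x,G)$ and polynomially many arithmetic
operations, finds supports that attain the lower bound with probability at least
$1/2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Either the sample splits into $C$ informative parts, or $KC$ observations hold
nearly all of its information. The algorithm never sees $Y$, so its randomness
does not affect exactness. By Lemma~\ref{lem:merge}(c), it also gives a
bicriteria approximation: its $C$ supports capture at least a fraction
$1/(K\Lambda_n^2)$ of what an optimal split into $KC$ supports guarantees.

\subsection{Efficiency in terms of the effective sample size}

The effective sample size $\Neff:=V_n^2/\sum_e\tx_e^4$ is computed directly from
the design, and $n/\Neff$ is the kurtosis of $\tx$. On a well-connected network it
controls the effect of deletions.

\begin{lemma}[Stability under deletion]\label{lem:stable}
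Under Assumption~\ref{ass:gap}, $V_n^{(k)}\ge V_n\big(1-K\sqrt{k/\Neff}\big)$.
\end{lemma}

\begin{corollary}[Guaranteed capture]\label{cor:neff}
Under Assumption~\ref{ass:gap}, for every integer
$1\le C\le\min\{\sqrt n,\Neff\}/K$,
\[
 \kappa^*(C)\;\ge\;
 \frac{1}{K\,\min\{\Lambda_n,\ 1+\log(n/\Neff)\}^2}.
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:neff} for both statements.
\end{proof}

Halkiewicz (2026) shows that limiting capture equals Pitman efficiency relative
to the oracle Gaussian test. His conditions are a common error variance, bounded
fourth moments, $\sum_cb_c^2\to\infty$, a vanishing largest share of
$\sum_cb_c^2$, and $\Neff\to\infty$. Under these conditions,
Corollary~\ref{cor:neff} gives efficiency bounded away from zero whenever $\tx$
has bounded kurtosis. This holds even when the fixed effects use two thirds of the
degrees of freedom.

\subsection{Comparison with all exact procedures}

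Call a confidence set \emph{exact} if it covers $\beta$ with probability at least
$1-\alpha$ for all $(\beta,\gamma)$ and all independent symmetric errors. Take
$C=\lceil16\log(2/\alpha)\rceil$ supports from Theorem~\ref{thm:main}, and let
$\widehat\beta_j$ be the fixed-effect estimate computed on support $j$ alone. Let
$I$ run from the $\lceil C/4\rceil$-th smallest of these estimates to the
$\lceil C/4\rceil$-th largest. If some support has $V(A_j)=0$, put $I=\R$. This
is the classical interval obtained by inverting a sign test.

\begin{theorem}[Sign flips are nearly minimax]\label{thm:minimax}
Let $0<\alpha\le1/8$ and $\sigma>0$.
\begin{enumerate}[label=(\alph*)]
\item The interval $I$ is exact. Suppose Assumption~\ref{ass:gap} holds,
$C\le\sqrt n$, and every error variance is at most $\sigma^2$. Then with
probability at least $1-\alpha$ its length is at most
\[
 K\Lambda_n\,\sigma\sqrt{\log(1/\alpha)\big/V_n^{(k)}},
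 \qquad k=K\log(1/\alpha).
\]
\item Consider any design, any exact confidence set, and any
\[
 0<\delta<\sigma\sqrt{\log(1/(4\alpha))\big/\big(2V_n^{(k)}\big)},
 \qquad k=\tfrac14\log_2(1/(4\alpha)).
\]
There is a $(\beta,\gamma)$ at which, under independent $N(0,\sigma^2)$ errors,
the set has diameter at least $\delta$ with probability at least $3/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

Part (b) covers procedures that use overlapping contrasts, condition on part of
the data, or use no group at all. Halkiewicz (2026) asks whether such procedures
can extract more than sign flips do. Theorem~\ref{thm:minimax} limits the
possible gain on well-connected networks. It does not prove his completeness
conjecture, which concerns the form of the tests.

\section{The construction}\label{sec:construction}

The largest residuals of $x$ and the bulk of the residuals call for different
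supports. The first two subsections treat them separately and the third combines
them. In this section $n$ exceeds a constant that depends only on $\lambda$.

\subsection{Branching supports}\label{sec:branch}

Set $b=\lceil3/\lambda\rceil$ and $h=\lceil\lambda^{-1}\log(4n)\rceil$. Let
$B=2^J$ be the smallest power of two with $B\ge h^2$, and let $t_0$ be the
largest power of two with $t_0\le n/(Bh)^2$. Thus $t_0$ is of order
$n/(\log n)^6$.

Given a vertex $v$ and targets $w=(w_1,\dots,w_B)$, define a random flow
$f_{v,w}$ as follows. One particle of mass one starts at $v$. In each stage
$j=0,\dots,J-1$, every particle independently takes $b$ steps of $P$ and then
splits into two particles of half its mass. Finally, particle $i$ takes $2h$
steps of $P$ conditioned to end at $w_i$, independently of the others. The
vector $f_{v,w}$ is the sum of the flows of all these walks, weighted by mass.
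It carries one unit from $v$ to the uniform distribution on the targets.

A \emph{label} $\omega=(w,g)$ is drawn in two steps. First, $w_1,\dots,w_B$ are
independent draws from $\pi$. Second, for every vertex $v$, the value $-g(v)$ is
the sample median of $\lceil K\log n\rceil$ independent copies of $x'f_{v,w}$.
Write $r^\omega=x-Dg$, and rank the edges by decreasing $|r^\omega_e|$, with ties
broken in a fixed order.

Every edge $e$, from $u$ to $v$, now does the following independently of all
other edges.
\begin{enumerate}[label=(\arabic*)]
\item It draws its own label $\omega$ and records its rank $R_e$ under that
label.
\item It draws fresh independent flows $f_{u,w}$ and $f_{v,w}$. Then
$q_e=\one_e+f_{v,w}-f_{u,w}$ satisfies $q_e'D=0$. Let $A_e$ consist of $e$ and
all edges traversed.
\item It becomes active with probability $p$, a small constant depending on
$\lambda$.
\end{enumerate}
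An active edge $e$ is \emph{accepted} if $R_e\le t_0$ and $A_e$ is disjoint from
$A_{e'}$ for every other active $e'$ with $R_{e'}\le R_e$. The accepted supports
are pairwise disjoint.

\begin{proposition}[The largest residuals]\label{prop:branch}
Let Assumption~\ref{ass:gap} hold and fix $\theta>0$. With probability at least
$1/4$, a random label $\omega$ satisfies
\[
 \sum_{t\le t_0}\min\{|r^\omega|_{(t)}^2,\theta^2\}
 \;\le\;K\,\E\sum_{e\text{ accepted}}\min\{V(A_e),\theta^2\}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:branch}.
\end{proof}

There is no logarithmic loss here. Branching keeps $\|q_e\|$ bounded, although
the walks have length of order $\log n$. The branching is slower than the rate at
which the walks disperse, so a typical support meets only boundedly many supports
of better rank.

\subsection{Cycles of largest mean}\label{sec:cycles}

There is no room to give a branching support to a constant fraction of the
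edges. The bulk is handled by cycles instead. The \emph{mean} of a cycle $c$ with
flow $z_c$ is $|x'z_c|/|c|$, and $V(c)$ is $|c|$ times the squared mean. Define
\[
 m(t):=\min_\gamma|x-D\gamma|_{(t)} .
\]
Given any $r=x-Dg$, discard its $t_0$ largest entries in absolute value. From the
remaining graph, repeatedly remove a cycle of largest mean among those of length
at most $n^{1/3}$.

\begin{proposition}[The bulk]\label{prop:cycles}
Let $G$ be any multigraph, let $n/(\log n)^7\le t_0\le n$, and put
$M=|r|_{(t_0)}$. Every removed cycle has $V(c)\le n^{1/3}M^2$, and
\[
 \sum_{t>2t_0}m(t)^2\;\le\;9\sum_cV(c)+9\sqrt n\,M^2 .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:cycles}.
\end{proof}

\begin{remark}[No connectivity is needed for the bulk]
Fix $\epsilon,\mu>0$. Suppose that $|x_e|\le1$ for all $e$, and that no potential
fits all but $\epsilon n$ observations to within $\mu$.
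Proposition~\ref{prop:cycles}, with $t_0=\lfloor\epsilon n/4\rfloor$, then gives a
balanced cycle packing with capture at least a constant times $\epsilon\mu^2$, on
any large network.
\end{remark}

\subsection{One potential for all scales}

The potential that attains $m(t)$ changes with $t$, whereas $V_n^{(k)}$ requires
a single potential. The spectral gap allows these potentials to be joined.

\begin{proposition}[Joining the scales]\label{prop:glue}
Let Assumption~\ref{ass:gap} hold, let $0\le k\le t_0\le n$ be integers with
$t_0\ge1$, let $r=x-Dg$, and put $M=|r|_{(t_0)}$. Then
\[
 V_n^{(k)}\le2\sum_{k<t\le t_0}|r|_{(t)}^2
 +K\big(1+\log(n/t_0)\big)^2\Big(t_0M^2+\sum_{t>2t_0}m(t)^2\Big).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:glue}.
\end{proof}

Since $n/t_0$ is a power of $\log n$, this step accounts for the factor
$\Lambda_n^2$.

\section{The limits of splitting}\label{sec:limits}

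\begin{theorem}[A doubly logarithmic loss is necessary]\label{thm:lower}
There are absolute constants $C_0$ and $K$ with the following property. For every
$C\ge C_0$ and every $n\ge C^2$ divisible by three, there are a cubic bipartite
multigraph with $n$ edges and $\lambda=1/40$, and a treatment
$x\in\{-1,0,1\}^n$, such that
\[
 \Neff\ge\frac{n}{\log C},
 \qquad
 C\,\Phi_C\le\frac{K\,V_n}{\log\log C}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Take $C=\lfloor\sqrt n\rfloor$. For each fixed $K$ and large $n$,
Lemma~\ref{lem:stable} gives $V_n^{(KC)}\ge V_n/2$. Hence $\Lambda_n^2$ in
Theorem~\ref{thm:main} cannot be replaced by anything of smaller order than
$\Lambda_n$. By Lemma~\ref{lem:merge}(b), the same designs have
$\kappa^*(2C)\le K/\log\log C$. A spectral gap and a diffuse treatment therefore
do not guarantee a fixed positive capture at every granularity.

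\begin{example}[Connectivity is necessary]\label{ex:ring}
Let $L$ be even and arrange $L$ hubs in a ring. Join consecutive hubs by one
direct edge and by $2k$ internally disjoint paths of length $L+1$. The graph is
bipartite and $n$ is of order $kL^2$. Choose $x$ so that its signed sum along
each of these connections, in the direction of the ring, equals one. Then
$V(A)=L^2/R(A)$, where $R(A)$ is the sum of the effective resistances of the $L$
links within $A$.

After $k$ deletions, at most $k$ links lack their direct edge, and each of them
has resistance at most $(L+1)/k$. So $V_n^{(k)}\ge L^2/(2L+1)\ge L/3$. Of any two
disjoint supports, however, one lacks at least $L/2$ direct edges and has
$R\ge L^2/(4k)$. So $\Phi_2\le4k$. For each fixed $k$, the ratio
$V_n^{(k)}/\Phi_2$ is at least of order $\sqrt n$.
\end{example}

\section{Discussion}\label{sec:discussion}

\paragraph{Summary.} On a network with a spectral gap, the cost of exact
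sign-flip inference is nearly determined by how much the identifying variation
depends on a few observations. Sparsity and high leverage add at most a doubly
logarithmic factor. The results concern orders of magnitude. The constants are
not optimized, and no claim is made that the algorithm beats existing heuristics
at current sample sizes.

\paragraph{Relation to existing methods.} Inference from disjoint subsamples goes
back at least to Hartigan (1969). It underlies the procedures of Ibragimov and
M\"uller (2010) and Canay, Romano and Shaikh (2017), which take the groups as
given. Theorem~\ref{thm:main} says when informative groups exist. The trimmed
variation is the least trimmed squares criterion of Rousseeuw (1984), applied to
the treatment.

The form of \eqref{eq:main} follows the theorem of Erd\H{o}s and P\'osa (1965),
which compares disjoint cycles with the deletions needed to destroy all cycles.
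Here the objects packed are subgraphs that carry a prescribed amount of
electrical energy. The partition theorem of Marcus, Spielman and Srivastava
(2015) and the expander splitting of Frieze and Molloy (1999) give strong
decompositions when leverage is small or degrees are large. Neither covers cubic
graphs.

Several tools are borrowed. Random walks were used to find disjoint paths in
expanders by Broder, Frieze and Upfal (1994). Bounding the energy of a flow by
intersections of random paths is standard (Lyons and Peres, 2016).
Proposition~\ref{prop:cycles} combines the duality between cycle means and
potentials (Karp, 1978) with ball growing (Awerbuch, 1985).
Lemma~\ref{lem:stable} adapts the proof of Cheeger's inequality, and
Theorem~\ref{thm:minimax}(b) is a routine two-point bound.

\paragraph{Open problems.} First, the worst-case loss lies between
$\log\log C$ and $(\log\log n)^2$. It is not proved here that the loss is bounded
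for fixed $C$. Second, Example~\ref{ex:ring} shows that poorly connected networks
have a further obstruction, and a min--max theorem covering them is missing.
Third, with three or more sets of fixed effects the contrasts are no longer
flows, and the constructions above do not apply.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:branch} (The largest residuals)}
\label{app:branch}

\emph{Step 1: random-walk estimates.} For a measure $\mu$ on the vertices, write
$|\mu|$ for its mass and $\|\mu\|_*^2=\sum_v\mu(v)^2/\deg(v)$. Let
\[
 a_s^\mu(e):=\sum_{v\in e}\frac{(\mu P^s)(v)}{2\deg(v)}
\]
be the mass that crosses $e$ at step $s+1$. Then
$\|a_s^\mu\|\le\|\mu P^s\|_*$. The operator $P$ is self-adjoint for $\|\cdot\|_*$
and has nonnegative spectrum, so
\begin{equation}\label{eq:decay}
 \|a_s^\mu\|\le(1-\lambda)^s\|\mu\|_*+|\mu|/\sqrt n .
\end{equation}
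The choice of $b$ gives $(1-\lambda)^b\le1/8$. The choice of $h$ gives
$|P^s(u,v)/\pi(v)-1|\le2ne^{-\lambda s}\le1/2$ for $s\ge h$.

Consider a walk from $y$ conditioned to reach $w_i$ at time $2h$. The law of its
first half has density $P^h(\cdot,w_i)/P^{2h}(y,w_i)\le3$ with respect to a free
walk from $y$. By reversibility, its reversed second half has density at most $3$
with respect to a free walk from $w_i$. Put
\[
 \ell^w:=\sum_{i\le B}\ \sum_{s<h}a_s^{\delta_{w_i}} .
\]
Since the $w_i$ are independent with law $\pi$, and $h^2\le B\le n$,
\begin{equation}\label{eq:ell}
 \E\,\ell^w(e)=\frac{Bh}{2n}\quad\text{for all }e,
 \qquad
 \E\|\ell^w\|^2\le Bh^2+\frac{(Bh)^2}{4n}\le2B^2 .
\end{equation}

\emph{Step 2: energy.} Fix $v$ and $w$. For $j<J$, let $N_{j,i}$ be the vector of
unsigned traversal counts of particle $i$ in stage $j$, and put $b_j=b$. Let
$N_{J,i}$ and $N'_i$ be the counts for the first and second halves of the $i$-th
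conditioned walk, and put $b_J=h$. Coordinatewise,
\[
 |f_{v,w}|\le\sum_{j\le J}2^{-j}\sum_iN_{j,i}+B^{-1}\sum_iN_i' .
\]
Given a particle $i$ of stage $j$ and $0\le d<j$, there are $2^d$ particles $i'$
that separated from it at the start of stage $j-d$. Condition on the place of
separation. The two particles then move independently, and each takes $db$ free
steps before stage $j$. By \eqref{eq:decay} and the density bound,
\[
 \E\langle N_{j,i},N_{j,i'}\rangle\le9b_j^2\,(8^{-d}+n^{-1/2})^2 .
\]
Also $\|N_{j,i}\|\le b_j$. Summing over pairs gives
$\E\|\sum_iN_{j,i}\|^2\le K2^jb_j^2$. The conditioned walks are independent given
their starting points, so $\E\|\sum_iN'_i\|^2\le Bh^2+9\|\ell^w\|^2$. Minkowski's
inequality and $h^2\le B$ now yield
\begin{equation}\label{eq:energy}
 \E\big[\|f_{v,w}\|^2\mid w\big]\le K\big(1+\|\ell^w\|^2/B^2\big).
\end{equation}

\emph{Step 3: congestion.} For $t\le t_0$, let $S_t(\omega)$ be the set of the $t$
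best-ranked edges under $\omega$. Define vectors indexed by edges $e'$ by
\[
 L_t^\omega(e'):=\sum_{e\in S_t(\omega)}\Pp(e'\in A_e\mid e\text{ has label }\omega),
 \qquad L_t:=\E L_t^\omega .
\]
Let $\mu$ count the endpoints of the edges in $S_t(\omega)$. Then $\mu\le\deg$ and
$|\mu|=2t$, so $\|\mu\|_*^2\le2t$. We have $L_t^\omega\le F_t^\omega+6t\ell^w$,
where
\[
 F_t^\omega:=\one_{S_t(\omega)}+\sum_{j<J}2^j\sum_{s<b}a^\mu_{jb+s}
 +3B\sum_{s<h}a^\mu_{Jb+s}.
\]
By \eqref{eq:decay} and $t\le n/(Bh)^2$, for every $\omega$,
\[
 \|F_t^\omega\|\le K\sqrt t\,\Big(1+\sum_{j<J}4^{-j}+h4^{-J}\Big)
 +\frac{KBh\,t}{\sqrt n}\le K\sqrt t .
\]
With \eqref{eq:ell} this gives $\|L_t\|\le K\sqrt t$. Each $A_e$ has at most $KBh$
edges, so $\|L_t\|_1\le KtBh$. Using \eqref{eq:ell} again,
\[
 \E\langle\ell^w,L_t\rangle\le Kt(Bh)^2/n\le Kt/t_0 .
\]
Hence $Z(w):=\sum_t\langle\ell^w,L_t\rangle$, summed over the powers of two
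$t\le t_0$, has mean at most $K$.

Call $\omega$ \emph{good} if the following three conditions hold.
\begin{enumerate}[label=(\roman*)]
\item $\|\ell^w\|^2\le12B^2$.
\item $Z(w)\le6\,\E Z$.
\item For every $v$, a fresh copy of $x'f_{v,w}+g(v)$ is nonnegative with
probability at least $1/3$, and nonpositive with probability at least $1/3$.
\end{enumerate}
Each condition fails with probability at most $1/6$. For (i) and (ii) this is
Markov's inequality. For (iii) it follows from Hoeffding's inequality and a union
bound over the vertices. So $\omega$ is good with probability at least $1/2$. For
good $\omega$,
\begin{equation}\label{eq:collide}
 \langle L_t^\omega,L_t\rangle\le Kt\qquad\text{for all }t\le t_0 .
\end{equation}
For powers of two, this follows from the Cauchy--Schwarz inequality and (ii). For
other $t$ it follows because both vectors increase with $t$.

\emph{Step 4: signal.} Let the edge $e$, from $u$ to $v$, have a good label
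$\omega$. Then
\[
 x'q_e=r_e^\omega+\big(x'f_{v,w}+g(v)\big)-\big(x'f_{u,w}+g(u)\big).
\]
The two brackets are independent given $\omega$. By (iii),
$|x'q_e|\ge|r_e^\omega|$ with probability at least $1/9$. By \eqref{eq:energy},
(i) and Markov's inequality, there is $K_0=K_0(\lambda)\ge1$ such that
$\|q_e\|^2>K_0$ has probability at most $1/18$. Therefore, with probability at
least $1/18$,
\begin{equation}\label{eq:success}
 V(A_e)\ge(r_e^\omega)^2/K_0 .
\end{equation}

\emph{Step 5: selection.} For any edge $e''$,
\[
 \sum_{e'}\Pp(R_{e'}\le t,\ e''\in A_{e'})=L_t(e'').
\]
The other edges act independently of $e$. So if $e\in S_t(\omega)$ is active and
has label $\omega$, the probability that it is not accepted is at most
\[
 p\sum_{e''}\Pp(e''\in A_e\mid e\text{ has label }\omega)\,L_t(e'').
\]
Summed over $e\in S_t(\omega)$, these bounds equal
$p\langle L_t^\omega,L_t\rangle$. By \eqref{eq:collide}, we can fix
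$p=p(\lambda)$ so that this is at most $t/36$ for all good $\omega$ and all
$t\le t_0$.

Fix a good $\omega$ and consider the edge of rank $s$ under $\omega$. Let $\rho_s$
be the probability that it is accepted and satisfies \eqref{eq:success}, given
that it is active with label $\omega$. We have shown that
$\sum_{s\le t}\rho_s\ge t/18-t/36=t/36$ for every $t\le t_0$. The sequence
$y_s=\min\{|r^\omega|_{(s)}^2,\theta^2\}$ is nonincreasing, so summation by parts
gives $\sum_{s\le t_0}\rho_sy_s\ge\frac1{36}\sum_{s\le t_0}y_s$. All edges draw
their labels from the same law. Consequently
\[
 \E\sum_{e\text{ accepted}}\min\{V(A_e),\theta^2\}
 \ge\frac{p}{36K_0}\,
 \E\Big[\one\{\omega\text{ good}\}\sum_{s\le t_0}
 \min\{|r^\omega|_{(s)}^2,\theta^2\}\Big].
\]
By Markov's inequality, the quantity in the last bracket exceeds four times its
mean with probability at most $1/4$. Since $\omega$ is good with probability at
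least $1/2$, the proposition follows. \qed

\subsection{Proof of Proposition~\ref{prop:cycles} (The bulk)}\label{app:cycles}

The vectors $x$ and $r$ have the same sums around cycles, and $|r|\le M$ on the
edges that are kept. Hence $V(c)\le|c|M^2$. If $M=0$, then $m(t)=0$ for
$t\ge t_0$ and there is nothing more to prove. Assume $M>0$ and put
$L=\lfloor n^{1/3}\rfloor$.

\emph{Step 1: short cycles determine a potential.} Let $H$ be a subgraph of the
kept edges, and let $\mu\ge Mn^{-1/4}$. Suppose that every cycle of $H$ of length
at most $L$ has mean at most $\mu$. We claim that some potential satisfies
$|x-D\gamma|\le3\mu$ on all but at most $t_0$ edges of $H$.

Grow a ball around a vertex until the number of edges leaving it is at most
$t_0/n$ times the number inside it. Until then, the number inside grows by a
factor $1+t_0/n$ at each step. Delete the leaving edges and repeat on the rest of
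the graph. This deletes at most $t_0$ edges and leaves components of diameter at
most $\Delta=O((\log n)^8)$.

Work in one component. A closed walk of length at most $L$ decomposes into cycles
and reversed steps, so its signed $r$-sum is at most $\mu L$. A walk of length
$L-\Delta$ can be closed by a path of length at most $\Delta$. Its signed sum is
therefore at most $\mu L+M\Delta$, which is at most $3\mu(L-\Delta)$ for large $n$.
Any closed walk, repeated $L-\Delta$ times, splits into walks of length
$L-\Delta$. So every closed walk has signed sum at most $3\mu$ times its length.

Give each traversal of an edge the cost $3\mu$ minus its signed $r$-value. No
closed walk has negative cost. The shortest-path costs $d$ from a fixed vertex
then satisfy $|r+Dd|\le3\mu$ on the component. This proves the claim.

\emph{Step 2: the greedy packing.} List the edges of the removed cycles in order
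of removal. Let $\mu_u$ be the mean of the cycle containing the $u$-th edge, and
put $\mu_u=0$ once the list ends. Then $\sum_cV(c)=\sum_u\mu_u^2$. Just before
that cycle was removed, or at termination if the list has ended, fewer than $u$
edges had been removed. At that moment no short cycle had mean above $\mu_u$.
Step 1 gives
\[
 m(u+2t_0)\le3\max\{\mu_u,\ Mn^{-1/4}\}.
\]
Square this and sum over $u\le n$. \qed

\subsection{Proof of Proposition~\ref{prop:glue} (Joining the scales)}
\label{app:glue}

\emph{Step 1: a function with few steep edges is nearly bounded.} Let $\delta$ be
a function on the vertices with $\pi$-median zero. Suppose that $|D\delta|\le a$
outside at most $t$ edges, where $t\ge t_0$. Put $U_i=\{\delta>ia\}$, so that
$\vol(U_i)\le n$.

Suppose $i\ge1$ and $\vol(U_i)>2t/\lambda$. By \eqref{eq:expansion}, at least
$\lambda\vol(U_i)/2$ unexceptional edges leave $U_i$, and they end in
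$U_{i-1}\setminus U_i$. Hence $\vol(U_{i-1})\ge(1+\lambda/2)\vol(U_i)$. Iterating,
and applying the same argument to $-\delta$, we obtain
\begin{equation}\label{eq:clip}
 \vol\{|\delta|>sa/2\}\le4t/\lambda,
 \qquad s:=K\big(1+\log(n/t_0)\big)\ge1 .
\end{equation}

\emph{Step 2: the joined potential.} Put $t_j=4^jt_0$, and let $J'$ be the first
index with $t_{J'}>n$. Set $\gamma_0=g$ and $m_0=M$. For $j\ge1$, set $m_j=m(t_j)$
and let $\gamma_j$ attain it. The $m_j$ are nonincreasing, $m_{J'}=0$, and
$|x-D\gamma_j|\le m_j$ outside at most $t_j$ edges.

For $j<J'$, let $\delta_j$ be $\gamma_{j+1}-\gamma_j$ minus its $\pi$-median. Then
$|D\delta_j|\le2m_j$ outside at most $5t_j$ edges. Let $\bar\delta_j$ be
$\delta_j$ truncated to $[-sm_j,sm_j]$. By \eqref{eq:clip},
$D\bar\delta_j=D\delta_j$ outside at most $Kt_j$ edges. Define
\[
 \bar r:=x-D\Big(g+\sum_{j<J'}\bar\delta_j\Big),
 \qquad M_j:=\sum_{i\ge j}m_i .
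\]
On every edge, $|\bar r-r|\le2sM_0$. For each $j$, outside at most $Kt_j$ edges,
the first $j$ increments telescope and $|x-D\gamma_j|\le m_j$. On those edges
\begin{equation}\label{eq:levels}
 |\bar r|=\Big|x-D\gamma_j-\sum_{i\ge j}D\bar\delta_i\Big|\le3sM_j .
\end{equation}

\emph{Step 3: summation.} Delete the $k$ edges with the largest $|r|$. The edges
whose rank in $|r|$ lies in $(k,t_0]$ contribute at most
$2\sum_{k<t\le t_0}|r|_{(t)}^2+8s^2t_0M_0^2$ to $\sum\bar r_e^2$. The remaining
edges have $|\bar r|\le3sM_0$. By \eqref{eq:levels}, at most $Kt_{j+1}$ of them
have $|\bar r|\in(3sM_{j+1},3sM_j]$. They therefore contribute at most
$Ks^2\sum_jt_jM_j^2$.

The Cauchy--Schwarz inequality gives $M_j^2\le2\sum_{i\ge j}2^{i-j}m_i^2$, so
$\sum_jt_jM_j^2\le4\sum_jt_jm_j^2$. For $j\ge1$, monotonicity of $m$ gives
$t_jm_j^2\le2\sum_{t_j/2<t\le t_j}m(t)^2$. These ranges of $t$ are disjoint and
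lie above $2t_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Splitting theorem)}\label{app:main}

The upper bound is Lemma~\ref{lem:merge}(c). For the lower bound we may assume
that $n$ is large, since $V_n^{(KC)}=0$ when $n\le K$. Take $t_0$ as in
Section~\ref{sec:branch}, so that $1+\log(n/t_0)\le K\Lambda_n$.

One round of the algorithm produces two disjoint families. The first consists of
the accepted branching supports. The second consists of the cycles of
Section~\ref{sec:cycles}, computed from $r=r^\omega$ for a fresh label $\omega$.
Fix $\theta>0$, and call $\sum_j\min\{V(A_j),\theta^2\}$ the \emph{value} of a
family.

Suppose first that the branching family has expected value at least $4C\theta^2$.
Its value never exceeds $n\theta^2$, so it is at least $2C\theta^2$ with
probability at least $2C/n$.

Otherwise Proposition~\ref{prop:branch} shows that, with probability at least
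$1/4$,
\begin{equation}\label{eq:top}
 \sum_{t\le t_0}\min\{|r|_{(t)}^2,\theta^2\}\le K_1C\theta^2 ,
\end{equation}
where $K_1=K_1(\lambda)$. Put $k=\lfloor K_1C\rfloor$, which is less than $t_0$.
Under \eqref{eq:top}, at most $k$ entries of $|r|$ reach $\theta$. With
$M=|r|_{(t_0)}$, it follows that
\[
 \sum_{k<t\le t_0}|r|_{(t)}^2\le K_1C\theta^2,
 \qquad t_0M^2\le K_1C\theta^2 .
\]
Since $C\le\sqrt n$, every removed cycle has $V(c)\le n^{1/3}M^2\le\theta^2$. The
value of the cycle family is thus $\sum_cV(c)$. If this is below $2C\theta^2$,
Propositions~\ref{prop:cycles} and~\ref{prop:glue} give
$V_n^{(k)}\le K_2\Lambda_n^2C\theta^2$ for some $K_2=K_2(\lambda)$.

We may assume $V_n^{(k)}>0$. Choose
$\theta^2=V_n^{(k)}/(2K_2\Lambda_n^2C)$, which makes the last inequality
impossible. Then one of the two families has value at least $2C\theta^2$ with
probability at least $\min\{1/4,2C/n\}$. Lemma~\ref{lem:merge}(a) gives
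$\Phi_C\ge\theta^2$.

The algorithm runs $n$ independent rounds. For each family it finds, by sorting,
the largest $\theta$ at which Lemma~\ref{lem:merge}(a) applies, and it merges the
best family. It never needs to compute $V_n^{(k)}$ or $m(t)$. Conditioned walks
are sampled from powers of $P$, and each $V(A)$ is a least-squares problem. A
closed walk of largest mean and length at most $n^{1/3}$ is found by dynamic
programming. If that mean is positive, the walk contains a cycle with at least
that mean. If it is zero, any short cycle will do. Every step takes polynomially
many operations. \qed

\subsection{Proofs of Lemma~\ref{lem:stable} and Corollary~\ref{cor:neff}}
\label{app:neff}

\emph{The lemma.} We may take $k\ge1$ and replace $x$ by $\tx$. Let $S$ be a set
of at most $k$ edges, let $\gamma$ have $\pi$-median zero, and put
$T=\|(D\gamma)_{S^c}\|$. Let $a\ge0$ be the smallest number with
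$\vol\{\gamma>a\}\le2k/\lambda$, and put $f=\min\{\gamma_+,a\}$.

For $0\le u<a$, \eqref{eq:expansion} shows that at least
$\frac\lambda2\vol\{f>u\}$ edges outside $S$ leave $\{f>u\}$. Integrating against
$2u\,du$ and applying the Cauchy--Schwarz inequality,
\[
 \frac\lambda2\sum_v\deg(v)f(v)^2\le\sum_{e\notin S}|D(f^2)|_e
 \le T\Big(2\sum_v\deg(v)f(v)^2\Big)^{1/2}.
\]
Hence $\|Df\|^2\le2\sum_v\deg(v)f(v)^2\le KT^2$. Treat the negative part of
$\gamma$ in the same way. We obtain a potential $\bar\gamma$ with
$\|D\bar\gamma\|\le KT$, such that $D\bar\gamma=D\gamma$ outside a set
$S'\supseteq S$ of at most $Kk$ edges.

Since $\tx'D\bar\gamma=0$,
\[
 \Big|\sum_{e\notin S}\tx_e(D\gamma)_e\Big|
 =\Big|\sum_{e\in S'\setminus S}\tx_e(D\gamma)_e
 -\sum_{e\in S'}\tx_e(D\bar\gamma)_e\Big|\le KT\|\tx_{S'}\| .
\]
Therefore
\[
 \|(\tx-D\gamma)_{S^c}\|^2\ge V_n-\|\tx_S\|^2-2KT\|\tx_{S'}\|+T^2
 \ge V_n-(1+K^2)\|\tx_{S'}\|^2 .
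\]
Finally, $\|\tx_{S'}\|^2\le V_n\sqrt{|S'|/\Neff}$ by the Cauchy--Schwarz
inequality. \qed

\medskip\noindent
\emph{The corollary.} Enlarging $K$, we may assume that $n$ is large. Apply
Theorem~\ref{thm:main} with $2C$ supports. Lemmas~\ref{lem:merge}(b)
and~\ref{lem:stable} then give $\kappa^*(C)\ge1/(K\Lambda_n^2)$. This is the
asserted bound unless $\Neff\ge n/(\log n)^6$.

In that case put $s=1+\log(n/\Neff)$. Choose $t_1=\lfloor\Neff/K\rfloor$ so that
$V_n^{(t_1)}\ge V_n/2$, and put $t_0=\lfloor t_1/4\rfloor$. Apply
Proposition~\ref{prop:glue} with both of its integers equal to $t_1$, and with a
potential attaining $m(t_1)$. This gives
\[
 V_n/2\le Ks^2\Big(t_1m(t_1)^2+\sum_{t>2t_1}m(t)^2\Big)
 \le Ks^2\sum_{t>2t_0}m(t)^2 .
\]
Now apply Proposition~\ref{prop:cycles} with $r=\tx$, for which $M^2\le V_n/t_0$.
The term $\sqrt n\,M^2$ is negligible, so $\sum_cV(c)\ge V_n/(Ks^2)$. Each cycle
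has $V(c)\le n^{1/3}V_n/t_0\le n^{-1/2}\sum_cV(c)$. The cycles are thus a balanced
system with the required capture. \qed

\subsection{Proof of Theorem~\ref{thm:minimax} (Sign flips are nearly minimax)}
\label{app:minimax}

(a) The estimates $\widehat\beta_j$ are independent and symmetric about $\beta$.
If $\beta$ lies below $I$, then fewer than $C/4$ of them are at most $\beta$. By
Hoeffding's inequality this has probability at most $e^{-C/8}\le\alpha/2$. The
other side is the same, so $I$ is exact.

Let $\theta^2=\min_jV(A_j)$. Each estimate has variance at most
$\sigma^2/\theta^2$, so it misses $\beta$ by more than $4\sigma/\theta$ with
probability at most $1/16$. The probability that $C/4$ or more of them do so is at
most $e^{-9C/128}\le\alpha$. Otherwise $I$ has length at most $8\sigma/\theta$.
Insert the bound on $\theta$ from Theorem~\ref{thm:main}.

(b) Let $r=x-D\gamma$ attain $V_n^{(k)}$, and let $S$ index its $\lfloor k\rfloor$
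largest absolute entries. The law $Q=N(\delta r,\sigma^2I_n)$ belongs to the model
with slope $\delta$ and Gaussian errors. Let $Q_0$ have independent coordinates,
with law $\frac12N(\delta r_e,\sigma^2)+\frac12N(-\delta r_e,\sigma^2)$ on $S$ and
$N(0,\sigma^2)$ elsewhere. It belongs to the model with slope zero. Moreover,
\[
 \mathrm{KL}(Q\,\|\,Q_0)\le k\log2+\frac{\delta^2V_n^{(k)}}{2\sigma^2}
 <\frac12\log\frac1{4\alpha}.
\]
The event that the set excludes zero has $Q_0$-probability at most $\alpha$. If
its $Q$-probability were at least $1/2$, the data-processing inequality would give
$\mathrm{KL}(Q\,\|\,Q_0)\ge\frac12\log\frac1{4\alpha}$. So under $Q$ the set
contains zero with probability more than $1/2$. It contains $\delta$ with
probability at least $1-\alpha$, and hence both points with probability at least
$3/8$. \qed

\subsection{Proof of Theorem~\ref{thm:lower} (A doubly logarithmic loss is
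necessary)}\label{app:lower}

All constants in this proof are absolute, and $C$ is large. Put $N=n/3$ and
$s=\lfloor\frac12\log\log C\rfloor$.

\emph{Step 1: the network.} Let $G$ be the union of three independent uniform
perfect matchings between two sets of $N$ vertices. This is a random lift of the
graph with two vertices and three parallel edges. Bordenave (2020) proves that,
with probability tending to one, the new adjacency eigenvalues of a random lift of
a fixed connected $d$-regular multigraph are at most $2\sqrt{d-1}+o(1)$ in absolute
value. Hence Assumption~\ref{ass:gap} holds with $\lambda=1/40$ with probability
tending to one.

Put $\eta=\log(80e)/\log(C/6)$ and fix $v\le6N/C$. The probability that some set
of $v$ vertices spans more than $(1+\eta)v$ edges is at most
\[
 \binom{2N}{v}\,2^{3v}\,(v/N)^{(1+\eta)v}
 \le\big(16e\,(6/C)^\eta\big)^v=5^{-v}.
\]
These bounds sum to at most $1/4$. The expected number of cycles of length
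$j\le s$ is at most $(3N/(N-j))^j\le4^j$. So with probability at least $3/4$, at
most $n/10$ edges lie on such cycles. Fix a graph with all three properties.

\emph{Step 2: the treatment.} Let $\Pi$ be the orthogonal projection onto the
cycle space. Its trace is $n-2N+1>n/3$, so at least $n/5$ edges have
$\Pi_{ee}\ge1/6$. At least $n/10$ of these lie on no cycle of length at most $s$.
Among them, choose a maximal set $S$ whose pairwise distances in the line graph
exceed $s$. A ball of radius $s$ in the line graph has at most $2^{s+2}$ elements,
so
\[
 t:=|S|\ge\frac{n}{40\cdot2^s}\ge\frac{n}{40\sqrt{\log C}} .
\]
Give $x$ independent random signs on $S$ and zeros elsewhere. Then $V_n\le t$ and
$\E V_n\ge t/6$, so $V_n\ge t/12$ with probability at least $1/11$. Also
\[
 \E\sum_e\tx_e^4\le3\sum_e\Big(\sum_{f\in S}\Pi_{ef}^2\Big)^2\le3t ,
\]
so $\sum_e\tx_e^4>36t$ with probability at most $1/12$. Fix signs for which
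$V_n\ge t/12$ and $\sum_e\tx_e^4\le36t$. Then $\Neff\ge t/5184\ge n/\log C$.

\emph{Step 3: small supports capture little.} Let $A$ have at most $2n/C$ edges.
Removing pendant edges does not change $V(A)$, so assume that every vertex of $A$
has degree two or three. Then $A$ has $v\le|A|\le6N/C$ vertices. By Step 1, the
number of vertices of degree three is $2(|A|-v)\le2\eta|A|$. Thus $A$ decomposes
into cycle components and at most $3\eta|A|$ paths whose ends have degree three.

An annihilating contrast is a constant flow along each of these pieces. So $V(A)$
is at most the sum of $j^2/l$ over the pieces, where $l$ is the length of a piece
and $j$ is its number of edges in $S$. If $j\ge2$, then $l\ge(j-1)s$ and
$j^2/l\le2j/s$. If $j=1$, the term is at most $1/s$ for a cycle component and at
most $1$ for a path. Therefore
\[
 V(A)\le3\eta|A|+2|A\cap S|/s .
\]
Among any $C$ disjoint supports, at least $C/2$ have at most $2n/C$ edges. Summing
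over those supports,
\[
 \tfrac12C\,\Phi_C\le3\eta n+\frac{2t}{s}
 \le\frac{Kt}{\sqrt{\log C}}+\frac{2t}{s}\le\frac{KV_n}{\log\log C}.
\]
This proves the theorem. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}\small
\item Awerbuch, B. (1985). Complexity of network synchronization.
\emph{Journal of the ACM} 32, 804--823.
\item Bordenave, C. (2020). A new proof of Friedman's second eigenvalue theorem
and its extension to random lifts. \emph{Annales Scientifiques de l'\'Ecole
Normale Sup\'erieure} 53, 1393--1439.
\item Broder, A.~Z., A.~M. Frieze and E. Upfal (1994). Existence and construction
of edge-disjoint paths on expander graphs. \emph{SIAM Journal on Computing} 23,
976--989.
\item Canay, I.~A., J.~P. Romano and A.~M. Shaikh (2017). Randomization tests
under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\item Erd\H{o}s, P. and L. P\'osa (1965). On independent circuits contained in a
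graph. \emph{Canadian Journal of Mathematics} 17, 347--352.
\item Frieze, A.~M. and M. Molloy (1999). Splitting an expander graph.
\emph{Journal of Algorithms} 33, 166--172.
\item Halkiewicz, S.~M.~S. (2026). Exact inference in fixed-effect regressions
with concentrated identifying variation. arXiv:2608.04839.
\item Hartigan, J.~A. (1969). Using subsample values as typical values.
\emph{Journal of the American Statistical Association} 64, 1303--1317.
\item Ibragimov, R. and U.~K. M\"uller (2010). $t$-statistic based correlation
and heterogeneity robust inference. \emph{Journal of Business and Economic
Statistics} 28, 453--468.
\item Jochmans, K. and M. Weidner (2019). Fixed-effect regressions on network
data. \emph{Econometrica} 87, 1543--1560.
\item Karp, R.~M. (1978). A characterization of the minimum cycle mean in a
digraph. \emph{Discrete Mathematics} 23, 309--311.
\item Lyons, R. and Y. Peres (2016). \emph{Probability on Trees and Networks}.
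Cambridge University Press.
\item Marcus, A.~W., D.~A. Spielman and N. Srivastava (2015). Interlacing
families II: Mixed characteristic polynomials and the Kadison--Singer problem.
\emph{Annals of Mathematics} 182, 327--350.
\item Pouliot, G.~A. (2026). An exact $t$-test. Working paper.
\item Rousseeuw, P.~J. (1984). Least median of squares regression.
\emph{Journal of the American Statistical Association} 79, 871--880.
\end{list}

\end{document}
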